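\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{float}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{informaltheorem}{Informal Theorem}

\newcommand{\calH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\spanop}{\operatorname{span}}
\newcommand{\Root}{\operatorname{Root}}
\newcommand{\clip}{\operatorname{clip}}

\title{How Local Can an Online Hard-Core Witness Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

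\begin{document}
\maketitle

\begin{abstract}
We study how precisely an online forecaster can locate the failure of a weak-learning condition. The strongly adaptive Defensive Booster of Noarov and Roth turns its own mistakes into a hard-core witness on every time interval: once the mistake weights on an interval add up to order $\log^2T/\gamma^2$, no weak hypothesis has edge above $\gamma$ under them. We call such a threshold the forecaster's \emph{resolution}, and ask why it should depend on the horizon $T$ at all.

We determine the optimal resolution, including its leading constant for small $\gamma$. For every infinite binary-valued class that has an online oracle, forecasters with full-horizon multiaccuracy error of order $T^\beta$, $1/2\le\beta<1$, can reach resolution $(1-\beta+o(1))\ln T/\gamma^2$ and no better. At $\beta=1/2$ this is twice as fine as the resolution of the true probabilities on fair coin flips. The lower bound shows that suppressing local fluctuations creates a long-run bias, which an adversary can expose by choosing only the contexts. It implies that a binary-valued class has horizon-free local witnesses if and only if it is finite. Boosting itself is cheaper than this certificate. We give a forecaster whose weak-to-strong guarantee holds on every interval with no dependence on $T$, and show that also competing with the span costs an additive $\Theta(\log T)$ mistakes.
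\end{abstract}

\section{Introduction}
\label{sec:intro}

In each of $T$ rounds, a forecaster sees a context $x_t$, states a probability $p_t$, and then learns a binary outcome $Y_t$. Contexts and outcomes may be chosen adversarially. The forecaster has an online learner for a class $\calH$ of weak hypotheses, and aims to predict better than any one of them.

\citet{NR26} approach this problem from the dual side of boosting. Their \emph{Defensive Booster} keeps its residuals $Y_t-p_t$ nearly uncorrelated with every $h\in\calH$, a property called multiaccuracy. Equivalently, every weak hypothesis has small edge when round $t$ is weighted by the mistake probability $w_t=|Y_t-p_t|$. If these weights are large, they form a \emph{hard-core witness} refuting the smooth weak-learning condition. So if the condition holds, the weights must be small.

Their strongly adaptive variant makes one sequence of weights serve as a witness on all intervals at once. It has edge at most $\gamma$ on any interval $I$ whose \emph{mass} $\sum_{t\in I}w_t$ exceeds a threshold of order $\log^2T/\gamma^2$. We call such a threshold a \emph{resolution}. It measures how short a failure of weak learnability the witness can point to. In their analysis it also bounds the mistakes made on an interval where weak learning succeeds.

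It is not clear that $T$ belongs in this threshold. Long random sequences contain unusual stretches, but a forecaster influences its own residuals and can correct a fluctuation as it develops. Indeed, for a fixed finite binary-valued class, the residual correlations can be kept \emph{bounded} on all intervals forever (Corollary~\ref{cor:dichotomy}). Lower bounds for interval regret, which hold even for two experts, therefore do not decide the matter.

\emph{This paper asks for the finest resolution at which a forecaster's mistakes can be hard-core while remaining hard-core over the whole horizon, and whether boosting on every interval has to pay the same price.}

\subsection{Our results}
\label{sec:intro-results}

We use the same weak-class oracle as \citet{NR26}, and treat its constants as fixed in this overview. The main result is a sharp trade-off between local and global accuracy.

\begin{informaltheorem}[Optimal resolution; Corollary~\ref{cor:law}]
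Let $\calH$ be any infinite binary-valued class with an oracle, and let $1/2\le\beta<1$. Among forecasters with full-horizon multiaccuracy error of order $T^\beta$, the optimal resolution at edge $\gamma$ is
\[
  \bigl(1+O(\gamma)+o(1)\bigr)\,\frac{(1-\beta)\ln T}{\gamma^2}
\]
as $T\to\infty$, for any $\gamma\le1/20$ with $\gamma=T^{-o(1)}$.
\end{informaltheorem}

The upper bound is attained by a deterministic algorithm, the \emph{Leaky Booster}. At $\beta=1/2$ it can retain all full-horizon guarantees of the Defensive Booster, up to constants. The lower bound holds for randomized forecasters, with outcomes that are independent fair coins. It also applies to decision stumps on one feature with $O(\gamma^{-2}\log T)$ values.

For comparison, forecast fair coins by their true probability $1/2$. By the law of \citet{ER70}, the constant hypothesis has edge $\gamma$ on some interval of length about $2\ln T/\gamma^2$, and hence of mass about $\ln T/\gamma^2$. Thus a forecaster with the usual $O(\sqrt T)$ global error can improve on the truth by a factor of two, on every sequence, and that factor is the limit.

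The horizon disappears if we ask only for accurate predictions.

\begin{informaltheorem}[Horizon-free boosting; Theorem~\ref{thm:free}]
For each $\eps\in(0,1]$ there is a forecaster that knows none of $T,\rho,\gamma$ and has the following guarantee. On every interval $I$ satisfying the $(\rho,\gamma)$-smooth weak-learning condition, its Brier score and randomized classification error are at most
\[
  (1+\eps)\frac\rho2+O\!\left(\frac1{\eps^2\gamma^2|I|}\right).
\]
\end{informaltheorem}

The corresponding bound of \citet{NR26} is $\max\{\rho,O(\log^2T/(\gamma^2|I|))\}$. Their forecaster also competes in Brier score with the span of $\calH$. This requirement brings the horizon back, but only additively.

\begin{informaltheorem}[All guarantees together; Theorem~\ref{thm:all} and Proposition~\ref{prop:span-lower}]
One forecaster has resolution $O(\log T/\gamma^2)$ for every $\gamma$, competes with the span on every interval, and has mass $O(\rho|I|+\gamma^{-2}+\log T)$ on every interval satisfying the $(\rho,\gamma)$-smooth weak-learning condition. The additive $\log T$ is necessary for span regret $T^{1-\Omega(1)}$.
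\end{informaltheorem}

Three tasks that previously shared the bound $O(\log^2T/\gamma^2)$ therefore have different optimal rates.
\begin{center}
\begin{tabular}{ll}
\hline
Task, on every interval & Optimal mass \\
\hline
Weak-to-strong boosting (as $\rho\to0$) & $\Theta(\gamma^{-2})$ \\
The same, together with the span guarantee & $\Theta(\gamma^{-2}+\log T)$ \\
Hard-core mistake weights, with global error $O(\sqrt T)$ & $\Theta(\gamma^{-2}\log T)$ \\
\hline
\end{tabular}
\end{center}
We do not determine the leading constant when $\gamma$ is polynomially small in $T$. Our lower bound for witnesses uses contexts that adapt to past forecasts, as the model allows.

\subsection{Technique: pricing the fluctuations that a forecaster suppresses}
\label{sec:intro-technique}

\paragraph{Local corrections create global bias.}
Suppose the outcomes are fair coins. Under truthful forecasts, a block of mass $m$ has edge above $\gamma$ with probability about $\exp(-\gamma^2m)$. A forecaster with resolution $m$ must prevent this event, so it must lean away from $1/2$ when the event becomes likely. Our adversary computes the conditional probability of the event and displays it as the context. A convexity argument shows that this context correlates with the residuals at rate about $\exp(-\gamma^2m)$, however the forecaster schedules its corrections. The global error is therefore about $T\exp(-\gamma^2m)$. Ramsey's theorem shows that every infinite binary-valued class can read the displayed value.

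\paragraph{Leaking wealth replaces the union bound.}
For the upper bound we use defensive forecasting \citep{VTS05} against gamblers who start betting at many different times. Ordinarily one gambler could collect the endowments of all the others, which gives the factor $\ln T$. We make the gamblers' wealth leak, and place them next to a global auditor whose bets are bounded. That auditor can feed the gamblers only at a bounded rate, so their total wealth stays bounded forever. Endowing them at rate $\delta$ then costs global error $\delta T$ and gives resolution about $\ln(1/\delta)/\gamma^2$.

\paragraph{Boosting can use a different witness for each edge.}
The lower bound arises because one weighting must have edge $\gamma$ on short intervals and a much smaller edge on long ones. A mistake bound does not need a single weighting. We run one restarted booster for each dyadic value of $\gamma$, and combine them by a rule that forgets the past only when it makes mistakes.

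\paragraph{Organization.}
Section~\ref{sec:setting} fixes the model. Section~\ref{sec:algorithm} presents the Leaky Booster, and Section~\ref{sec:optimal} proves that its resolution is optimal. Section~\ref{sec:boosting} treats the weak-to-strong and span guarantees, and Section~\ref{sec:related} discusses related work. Appendix~\ref{app:proofs} contains the routine proofs.

\section{Setting and algorithmic ingredients}
\label{sec:setting}

The class $\calH$ consists of functions $h:\mathcal X\to[-1,1]$ and is closed under negation. It is \emph{binary-valued} if these functions take values in $\{-1,1\}$. The set $\spanop_\Lambda(\calH)$ consists of the finite linear combinations of hypotheses whose coefficients have $\ell_1$ norm at most $\Lambda$. For $Y_t\in\{0,1\}$ and $p_t\in[0,1]$, write
\[
  \sigma_t=2Y_t-1,\qquad \mu_t=2p_t-1,\qquad z_t=Y_t-p_t,\qquad w_t=|z_t|=\sigma_tz_t.
\]
Checking the two outcomes gives the identity
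\begin{equation}
\label{eq:identity}
  w_t=2z_t^2+\mu_tz_t.
\end{equation}
The \emph{mass} and \emph{multiaccuracy error} of an interval $I$ are
\[
  W(I)=\sum_{t\in I}w_t,
  \qquad
  D(I)=\sup_{h\in\calH}\left|\sum_{t\in I}h(x_t)z_t\right|.
\]
We abbreviate $W([t])$ to $W_t$. The randomized classification error on $I$ is $W(I)/|I|$, which is at least the Brier score on $I$. The letter $C$ denotes universal constants.

\begin{definition}[Edge and smooth weak learning]
\label{def:smooth}
The \emph{edge} of a nonzero weighting $v\in[0,1]^I$ is
$\sup_{h\in\calH}|\sum_{t\in I}v_t\sigma_th(x_t)|/\sum_{t\in I}v_t$.
For $\rho,\gamma\in(0,1]$, the interval $I$ satisfies the \emph{$(\rho,\gamma)$-smooth weak-learning condition} if every $v$ with $\sum_{t\in I}v_t\ge\rho|I|$ has edge at least $\gamma$.
\end{definition}

The mistake weights on $I$ have edge $D(I)/W(I)$.

\begin{definition}[Resolution]
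\label{def:resolution}
A forecast sequence has \emph{resolution $m$ at edge $\gamma$} if $D(I)\le\gamma W(I)$ for every interval $I$ with $W(I)\ge m$.
\end{definition}

Our algorithms access $\calH$ through the primitive of \citet[Definition~2.3]{NR26}.

\begin{definition}[Weak-class oracle]
\label{def:oracle}
An oracle with constants $a,b\ge0$ receives $x_t$, outputs $\widehat h_t\in[-1,1]$, and then receives $c_t\in[-2,2]$. On every initial segment $J$ of its run, it guarantees
\[
  \sup_{h\in\calH}\sum_{t\in J}c_th(x_t)
  \le
  \sum_{t\in J}c_t\widehat h_t+a\sqrt{\sum_{t\in J}c_t^2}+b.
\]
\end{definition}

With $c_t=z_t$, the last two terms are at most $a\sqrt{W(J)}+b$. Finite classes and balls of linear functions on a Hilbert space have such oracles. An infinite binary-valued example is $\{x\mapsto\pm(2\cdot\mathbf 1\{x=i\}-1):i\in\mathbb N\}$. It is a bounded set of linear functions of the features $(1,e_x)$, so adaptive gradient descent over its convex hull is an oracle. We write
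\[
  N(\gamma)=\frac{(a+1)^2}{\gamma^2}+\frac b\gamma
\]
for the order of the Defensive Booster's full-horizon mistake bound.

For continuous $F:[-1,1]\to\R$, let $\Root(F)$ be a zero of $F$ if there is one, and the constant sign of $F$ otherwise. The choice $\mu_t=\Root(F)$ guarantees
\begin{equation}
\label{eq:root}
  F(\mu_t)z_t\le0
\end{equation}
for both outcomes, because $z_t\le0$ when $\mu_t=1$ and $z_t\ge0$ when $\mu_t=-1$.

The last ingredient is a bet whose logarithmic payoff is controlled by the mass. The factor $1/4$ below, which comes from \eqref{eq:identity}, is responsible for our leading constant.

\begin{lemma}[Affine bet]
\label{lem:bet}
For $\lambda\in(0,1/2]$, let $\kappa_\lambda=\lambda^2(1+2\lambda)/4$. For every forecast, outcome, and $g\in[-1,1]$,
\[
  \exp(\lambda gz_t-\kappa_\lambda w_t)\le1+(\lambda g-\kappa_\lambda\mu_t)z_t.
\]
\end{lemma}
Appendix~\ref{app:bet} contains the proof.

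\section{The Leaky Booster}
\label{sec:algorithm}

The algorithm takes a smallest target edge $\gamma_0\in(0,1/20]$ and an endowment rate $\delta\in(0,1]$. It also takes a \emph{global auditor}: any rule that supplies a continuous function $U_t:[-1,1]\to[-1,1]$ after seeing $x_t$. Each time the mass reaches a new integer, the algorithm launches a cohort of gamblers who share a fresh oracle copy.

\begin{algorithm}[H]
\caption{Leaky Booster}
\label{alg:leaky}
\begin{algorithmic}[1]
\State Let $\theta=\gamma_0^3$, and let $\Gamma$ be the set of integer multiples of $2\gamma_0^2$ in $[2\gamma_0,1/5]$.
\For{$t=1,2,\ldots$}
  \State If cohort $i=\lfloor W_{t-1}\rfloor$ does not yet exist, launch it with a fresh oracle copy and wealths $K_{i,\lambda}=\delta\gamma_0^2$ for $\lambda\in\Gamma$.
  \State Observe $x_t$. Obtain $U_t$ and the prediction $\widehat h_{i,t}$ of each cohort's oracle.
  \State Form $F_t(\mu)=U_t(\mu)+\sum_{i,\lambda}K_{i,\lambda}(\lambda\widehat h_{i,t}-\kappa_\lambda\mu)$.
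  \State Set $\mu_t=\Root(F_t)$ and forecast $p_t=(1+\mu_t)/2$.
  \State Observe $Y_t$ and send $c_t=z_t$ to each cohort's oracle.
  \State Multiply each $K_{i,\lambda}$ by $\exp\bigl(\lambda\widehat h_{i,t}z_t-(\kappa_\lambda+\theta)w_t\bigr)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Local and global certificate]
\label{thm:upper}
Let $L=\ln(3/(\delta\gamma_0^5))$. On every sequence, and simultaneously for all $\gamma\in[\gamma_0,1/20]$, the Leaky Booster has resolution
\[
  m(\gamma)=\frac{\bigl(2a+\sqrt{L+2\gamma(b+2)}\bigr)^2}{(1-7\gamma)^2\gamma^2}
\]
at edge $\gamma$. Moreover, for every $T$,
\begin{equation}
\label{eq:global}
  \sum_{t=1}^TU_t(\mu_t)z_t\le\delta(W_T+1).
\end{equation}
\end{theorem}

\begin{proof}
Let $K_t^-$ be the total wealth used to form $F_t$, and let $K_t^+$ be the total wealth at the end of round $t$. Lemma~\ref{lem:bet} and \eqref{eq:root} give
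\begin{equation}
\label{eq:wealth}
  K_t^+\le e^{\theta w_t}K_t^+
  \le K_t^-+\bigl(F_t(\mu_t)-U_t(\mu_t)\bigr)z_t
  \le K_t^--U_t(\mu_t)z_t.
\end{equation}
Since $|\Gamma|\le\gamma_0^{-2}$, a launch adds at most $\delta$ to the wealth. There are at most $W_T+1$ launches by round $T$, and wealth is nonnegative. Summing \eqref{eq:wealth} therefore proves \eqref{eq:global}.

Next we bound the wealth. Since $|U_t|\le1$, \eqref{eq:wealth} gives $K_t^+\le e^{-\theta w_t}(K_t^-+w_t)$. If cohort $i$ is launched in round $s$, then $i\le W_{s-1}<i+1$. Unrolling the recursion yields
\[
  K_t^+
  \le\sum_{s\le t}w_se^{-\theta(W_t-W_{s-1})}
    +\delta\sum_{i=0}^{\lfloor W_t\rfloor}e^{-\theta(W_t-i-1)}
  \le\int_0^\infty e^{-\theta u}\,du+\frac{e^{\theta}}{1-e^{-\theta}}
  \le\frac3\theta.
\]
Thus no gambler ever multiplies its endowment by more than $e^L$. For every cohort $i$, every initial segment $J$ of its life, and every $\lambda\in\Gamma$,
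\[
  \sum_{t\in J}\widehat h_{i,t}z_t\le\frac L\lambda+\frac{\kappa_\lambda+\theta}{\lambda}W(J).
\]
Given $\gamma$, choose $\lambda=2\gamma'\in\Gamma$ with $\gamma\le\gamma'\le\gamma(1+\gamma)$. Then
\[
  \frac{\kappa_\lambda+\theta}\lambda\le\frac{\gamma'(1+5\gamma')}2\le\frac{\gamma(1+7\gamma)}2.
\]

Finally, let $I$ be an interval with first round $s$ and mass $W\ge m(\gamma)\ge2$. Cohort $\lfloor W_{s-1}\rfloor+1$ is launched during $I$, and the part of $I$ before its launch has mass less than $2$. Its oracle guarantee and the symmetry of $\calH$ give
\[
  D(I)\le2+a\sqrt W+b+\frac L{2\gamma}+\frac{\gamma(1+7\gamma)}2W.
\]
Put $x=\gamma\sqrt W$ and $L'=L+2\gamma(b+2)$. The right side is at most $\gamma W$ exactly when $x\bigl((1-7\gamma)x-2a\bigr)\ge L'$. When $W\ge m(\gamma)$, both factors on the left are at least $\sqrt{L'}$.
\end{proof}

\paragraph{Choosing the global auditor.}
If $U_t$ is the prediction of one more oracle copy, which receives $z_t$ and is never restarted, then \eqref{eq:global} gives
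\begin{equation}
\label{eq:global-D}
  D([T])\le\delta(T+1)+a\sqrt T+b.
\end{equation}
One can instead take $U_t$ to be the aggregated auditor of the Defensive Booster, which is bounded by one. Write $r_t=2z_t$ and $S_T=\sum_tr_t^2$. The proof of Theorem~3.3 of \citet{NR26} uses the choice of forecast only through $\sum_tU_t(\mu_t)r_t\le0$. With $\delta=T^{-1/2}$, \eqref{eq:global} and Cauchy--Schwarz bound this sum by $\sqrt{S_T}+2$. Their multiaccuracy and self-orthogonality bounds grow by at most this amount, so their second-order span and weak-to-strong guarantees are retained up to constants.

\paragraph{Number of oracle copies.}
Let $\bar m=\max_\gamma m(\gamma)$. Any interval of mass at least $m(\gamma)$ splits into intervals with mass in $[m(\gamma),2m(\gamma)+1)$, and $D$ is subadditive. A cohort can therefore be discarded once it has seen mass $2\bar m+1$. This only lowers the total wealth, and leaves $O(\bar m)$ active copies.

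\section{The optimal resolution}
\label{sec:optimal}

Theorem~\ref{thm:upper} obtains resolution $m$ at a long-run bias of roughly $\exp(-\gamma^2m)$ per round. Section~\ref{sec:lower} shows that this bias is unavoidable once $\calH$ can read a number from the context. Section~\ref{sec:law} shows that every infinite binary-valued class can do so.

\subsection{Local witnesses force global bias}
\label{sec:lower}

\begin{definition}[Ladder]
\label{def:ladder}
A \emph{$\gamma$-ladder with $Q$ rungs} is a list of contexts $u_0,\ldots,u_Q$ such that some hypothesis in $\calH$ equals $1$ on all of them, and some $f\in\spanop_{2/\gamma^2}(\calH)$ satisfies
\[
  f(u_0)=0,\qquad f(u_i)=(1-\gamma^2)^{i-1}\quad(1\le i\le Q).
\]
\end{definition}

The class $\{\pm1,\pm x\}$ on $[0,1]$ has ladders of every length. Decision stumps on a feature with $Q+1$ values, including the constant stumps, have a ladder with $Q$ rungs.

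\begin{theorem}[Bias lower bound]
\label{thm:lower}
Let $\gamma\in(0,1/20]$, and suppose $\calH$ has a $\gamma$-ladder with $Q\ge1+\gamma^{-2}\ln T$ rungs. Let $n\le T$ be a positive integer with $\gamma^2n\ge\ln(6n^2)$. There is an adversary, whose outcomes are independent fair coins, with the following property. If a possibly randomized forecaster achieves resolution $(1/2-\gamma)n$ at edge $\gamma$ against it with probability at least $1/2$, then
\[
  \E\,D([T])\ge\frac{\gamma^2T}{48n^2}\exp\!\left(-\frac{(1+9\gamma)\gamma^2n}2\right)-n.
\]
\end{theorem}

\begin{proof}
Write $m=(1/2-\gamma)n$ and $P=\exp(-(1+9\gamma)\gamma^2n/2)$. Let $\xi_1,\ldots,\xi_n$ be independent, each uniform on the two values $\pm(1-\gamma)/2-(\gamma+\gamma^2)/2$. Define
\[
  \Phi_k(y)=\E\,(y+\xi_{k+1}+\cdots+\xi_n)_+,\qquad0\le k\le n.
\]
Each $\Phi_k$ is convex, with right derivative in $[0,1]$.

\emph{The adversary.} Divide the horizon into $\lfloor T/n\rfloor$ blocks of length $n$, and show $u_0$ in the leftover rounds. Number the rounds of the current block $1,\ldots,n$, and let
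\[
  y_k=\sum_{j\le k}(z_j-\gamma w_j).
\]
In round $k$, let $s_k$ be the right derivative of $\Phi_{k-1}$ at $y_{k-1}$. Show the ladder context with the largest value of $f$ not exceeding $s_k$, and call this value $f_k$. The smallest positive rung is at most $1/T$, so
\begin{equation}
\label{eq:rounding}
  0\le s_k-f_k\le\gamma^2s_k+1/T.
\end{equation}
Say that a block \emph{fails} if its mass is at least $m$ and $y_n>0$. On such a block, the hypothesis that equals $1$ has edge above $\gamma$. After the first failed block, the adversary shows $u_0$ forever. Call a block \emph{active} if no earlier block failed. With probability at least $1/2$ no block fails, so the expected number of active blocks is at least $T/(4n)$.

\emph{One round.} Condition on the past and on the current forecast, and let $d_k=1/2-p_k\in[-1/2,1/2]$. Then $z_k=\sigma_k/2+d_k$ and $w_k=1/2+\sigma_kd_k$, so
\[
  y_k=y_{k-1}+d_k-\frac\gamma2+\sigma_k\left(\frac12-\gamma d_k\right).
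\]
The coefficient of the fair sign $\sigma_k$ is at least $(1-\gamma)/2$. Shrinking it to that value cannot increase the expectation of a convex function. Hence
\begin{align*}
  \E\,\Phi_k(y_k)
  &\ge\Phi_{k-1}\bigl(y_{k-1}+d_k+\gamma^2/2\bigr)\\
  &\ge\Phi_{k-1}(y_{k-1})+s_k\bigl(d_k+\gamma^2/2\bigr)\\
  &\ge\Phi_{k-1}(y_{k-1})+f_kd_k-\frac1{2T},
\end{align*}
where the last step uses \eqref{eq:rounding} and $|d_k|\le1/2$. Also $\E[f_kz_k]=f_kd_k$. Summing over an active block, with expectations now conditional on the history before it, gives
\begin{equation}
\label{eq:block}
  \E\left[-\sum_{k=1}^nf_kz_k\right]\ge\Phi_0(0)-\E\,(y_n)_+-\frac n{2T}.
\end{equation}

\emph{The initial value.} Let $Z$ be a sum of $n$ fair signs and let $\tau=\gamma(1+\gamma)/(1-\gamma)$. Then $\Phi_0(0)=\frac{1-\gamma}2\E(Z-\tau n)_+$. The assumption on $n$ implies $\gamma^2n\ge3$. Thus $Z$ has a possible value $\tau'n\in[\tau n+1,\tau n+3)$, and $\tau'\le\tau+\gamma^2\le\gamma(1+4\gamma)$. The standard entropy bound for a binomial coefficient gives
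\[
  \Pr[Z=\tau'n]\ge\frac{e^{-n\Delta}}{n+1},
  \qquad
  \Delta=\sum_{j\ge1}\frac{(\tau')^{2j}}{2j(2j-1)}
  \le\frac{(\tau')^2}{2(1-(\tau')^2)}\le\frac{(1+9\gamma)\gamma^2}2,
\]
where $\Delta$ is the relative entropy of a $(1+\tau')/2$-coin from a fair coin. It follows that $\Phi_0(0)\ge P/(3n)$.

\emph{The final value.} The quantity $(y_n)_+$ is at most $n$, and it vanishes unless the block fails or has mass below $m$. At most one active block fails, so failures contribute at most $n$ in total. The mass of a block is $n/2+\sum_k\sigma_kd_k$. By Azuma's inequality, it is below $m$ with conditional probability at most $e^{-2\gamma^2n}$. In each block this event contributes at most
\[
  ne^{-2\gamma^2n}\le\frac{e^{-\gamma^2n}}{6n}\le\frac P{6n}.
\]

Summing \eqref{eq:block} over the active blocks now gives
\[
  \E\left[-\sum_{t=1}^Tf(x_t)z_t\right]\ge\frac T{4n}\cdot\frac P{6n}-n-\frac12.
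\]
Since $f\in\spanop_{2/\gamma^2}(\calH)$, the left side is at most $2\gamma^{-2}\,\E D([T])$. Rearranging proves the theorem.
\end{proof}

\subsection{One law for all infinite binary-valued classes}
\label{sec:law}

\begin{lemma}[Ladders exist]
\label{lem:ramsey}
An infinite binary-valued class has a $\gamma$-ladder with $Q$ rungs for every $\gamma\in(0,1)$ and every $Q$.
\end{lemma}

\begin{proof}
Identify contexts that no hypothesis distinguishes. Infinitely many remain, since $\calH$ is infinite. By symmetry, some $h^\star\in\calH$ equals $1$ on an infinite set $X_0$. Given an infinite set $X_i$, choose $h_i\in\calH$ that is not constant on it, with its sign chosen so that $X_{i+1}=\{x\in X_i:h_i(x)=-1\}$ is infinite. Pick $u_i\in X_i\setminus X_{i+1}$. Then $h_i(u_i)=1$, and $h_i(u_j)=-1$ for $j>i$.

By Ramsey's theorem, we may pass to an infinite subsequence on which $h_i(u_j)$ has the same value for all $j<i$. On these contexts, $(h^\star+h_i)/2$ is either the indicator of $\{u_i\}$ for every $i$, or the indicator of $\{u_0,\ldots,u_i\}$ for every $i$. In both cases the indicator of each $u_i$ agrees on these contexts with a member of $\spanop_2(\calH)$. The required values of $f$ sum to at most $\gamma^{-2}$.
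\end{proof}

Let $m^\star(\gamma,T,G)$ be the infimum of the numbers $m$ for which some deterministic forecaster guarantees, on every sequence of length $T$, both resolution $m$ at edge $\gamma$ and $D([T])\le G$.

\begin{corollary}[Optimal resolution]
\label{cor:law}
Let $\calH$ be an infinite binary-valued class with an oracle. Fix $\beta\in[1/2,1)$ and $A\ge a+b+2$. Let $\gamma=\gamma(T)\in(0,1/20]$ satisfy $\ln(1/\gamma)=o(\ln T)$. As $T\to\infty$,
\[
  \frac{1-2\gamma}{1+9\gamma}-o(1)
  \le
  \frac{\gamma^2\,m^\star(\gamma,T,AT^\beta)}{(1-\beta)\ln T}
  \le
  \frac1{(1-7\gamma)^2}+o(1).
\]
\end{corollary}

\begin{proof}
For the upper bound, use Theorem~\ref{thm:upper} with $\gamma_0=\gamma$ and $\delta=T^{\beta-1}$. Then $L=(1-\beta+o(1))\ln T$, and \eqref{eq:global-D} gives $D([T])\le AT^\beta$.

For the lower bound, fix $c\in(0,1-\beta)$ and let $n=\lfloor2c\ln T/((1+9\gamma)\gamma^2)\rfloor=T^{o(1)}$. By Lemma~\ref{lem:ramsey}, Theorem~\ref{thm:lower} applies for all large $T$. It shows that resolution $(1/2-\gamma)n$ forces $\E D([T])\ge T^{1-c-o(1)}>AT^\beta$. Hence $m^\star\ge(1/2-\gamma)n$, and $c$ can be taken arbitrarily close to $1-\beta$.
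\end{proof}

Say that $\calH$ has \emph{horizon-free witnesses} if there are a deterministic forecaster and finite numbers $m(\gamma)$ such that, on every infinite sequence, the forecaster has resolution $m(\gamma)$ at every edge $\gamma>0$.

\begin{corollary}[Dichotomy]
\label{cor:dichotomy}
A binary-valued class has horizon-free witnesses if and only if it is finite.
\end{corollary}

\begin{proof}
If $\calH$ is finite, group the contexts by the vector $(h(x))_{h\in\calH}$. Forecast $1$ when the sum of the past residuals $z_t$ in the current group is $1$, and forecast $0$ when it is $0$. Each group's sum stays in $\{0,1\}$. Hence $D(I)\le2^{|\calH|}$ for all $I$, and $m(\gamma)=2^{|\calH|}/\gamma$ suffices.

Conversely, horizon-free witnesses give $D([T])\le\max\{m(\gamma),\gamma T\}$ for every $\gamma$, so $D([T])=o(T)$ uniformly over sequences. If $\calH$ is infinite, apply Theorem~\ref{thm:lower} with $\gamma=1/20$ and a sufficiently large fixed $n$. It gives $\E D([T])=\Omega(T)$, a contradiction.
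\end{proof}

\section{Boosting on every interval}
\label{sec:boosting}

A proof of weak-to-strong boosting that passes through the resolution of the mistake weights inherits the threshold $\log T/\gamma^2$. This section shows that the prediction guarantees themselves are cheaper.

\subsection{A horizon-free weak-to-strong guarantee}

We combine forecasters by a version of variable share \citep{HW98}.

\begin{lemma}[Sharing on mistakes]
\label{lem:share}
Fix $\eta\in(0,1/10]$. Given forecasters $j=0,1,\ldots$ with interval masses $W^{(j)}(I)$, there is a deterministic combination of them such that, for every $j$ and every interval $I$,
\[
  W(I)\le\frac{1+\eta}{1-2\eta}W^{(j)}(I)+\frac2\eta\ln\frac{2^{j+2}}\eta.
\]
\end{lemma}
Appendix~\ref{app:share} contains the proof.

\begin{theorem}[Horizon-free boosting]
\label{thm:free}
For every $\eps\in(0,1]$ there is a deterministic forecaster, using $O(\log t)$ oracle copies in round $t$, with the following guarantee. On every sequence, for all $\rho,\gamma\in(0,1]$ and every interval $I$ satisfying the $(\rho,\gamma)$-smooth weak-learning condition,
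\[
  W(I)\le(1+\eps)\frac{\rho|I|}2+C\,N(\eps\gamma).
\]
\end{theorem}

\begin{proof}
Set $\eta=\eps/10$, $\Lambda_j=2^{j+1}$, and $m_j=\lceil4N(\eta/\Lambda_j)\rceil$. These choices give
\[
  \Lambda_j(a\sqrt{m_j}+b)\le\eta m_j.
\]
Forecaster $j$ idles for the first $m_j$ rounds, predicting $1/2$. It then works in blocks, with a fresh oracle copy in each. In round $t$ it computes $g_t=\Lambda_j\widehat h_t$ and forecasts $(1+\clip_{[-1,1]}g_t)/2$. After seeing the outcome, it sets $v_t=\mathbf 1\{\sigma_tg_t<1\}$ and sends $c_t=v_t\sigma_t$ to the oracle. The block is complete when its values $v_t$ sum to $m_j$.

The mistake weight $w^{(j)}_t=(1-\sigma_t\clip_{[-1,1]}g_t)/2$ satisfies
\[
  w^{(j)}_t\le v_t,\qquad 2w^{(j)}_t\le v_t(1-\sigma_tg_t).
\]
On a complete block $J$, the oracle guarantee therefore gives, for all $h\in\calH$,
\[
  \Lambda_j\sum_{t\in J}v_t\sigma_th(x_t)
  \le\sum_{t\in J}v_t\sigma_tg_t+\eta m_j
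  \le(1+\eta)m_j-2W^{(j)}(J).
\]
Let $I'$ be the union of the complete blocks contained in $I$, and let $V=\sum_{t\in I'}v_t$. Summing over these blocks and using symmetry,
\[
  \Lambda_j\sup_{h\in\calH}\left|\sum_{t\in I'}v_t\sigma_th(x_t)\right|+2W^{(j)}(I')\le(1+\eta)V.
\]
Choose $j$ with $\gamma/2<2^{-j}\le\gamma$. If $V>0$, the weighting $v_t\mathbf 1\{t\in I'\}$ has edge at most $(1+\eta)/\Lambda_j<\gamma$. The weak-learning condition then forces $V<\rho|I|$. The rest of $I$ consists of idle rounds and parts of at most two blocks. Thus
\[
  W^{(j)}(I)\le(1+\eta)\frac{\rho|I|}2+3m_j.
\]

Now apply Lemma~\ref{lem:share}. We have $(1+\eta)^2/(1-2\eta)\le1+\eps$, and both $m_j$ and $\eta^{-1}\ln(2^{j+2}/\eta)$ are $O(N(\eps\gamma))$. Finally, $m_j\ge4^j$, so only $O(\log t)$ forecasters have stopped idling by round $t$.
\end{proof}

With $\eps=1/2$, the error on $I$ is at most $\max\{\rho,CN(\gamma)/|I|\}$. Up to the constant $C$, this is the bound of a Defensive Booster that is told where $I$ begins.

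The term $\gamma^{-2}$ is necessary by the usual margin argument. For the unit ball of linear functions on a Hilbert space, every labeling of $\lfloor\gamma^{-2}\rfloor$ orthonormal contexts satisfies the $(\rho,\gamma)$ condition for all $\rho$. An adversary can force $w_t\ge1/2$ on each of them.

\subsection{The span guarantee costs an additive logarithm}

We now treat the forecaster of Theorem~\ref{thm:free} as one more hypothesis to audit against. For a span comparator $f$, write $q_f=(1+f)/2$.

\begin{theorem}[All guarantees on every interval]
\label{thm:all}
Fix $T$ and $\eps\in(0,1]$, and let $L_T=\ln(2T)$. There is a deterministic forecaster with $O(\log T)$ active oracle copies such that, on every sequence:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item for every $\gamma\in(0,1]$, it has resolution $C(N(\gamma)+L_T/\gamma^2)$ at edge $\gamma$;
\item for every interval $I$ and every $f\in\spanop_\Lambda(\calH)$,
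\[
  \sum_{t\in I}z_t^2-\sum_{t\in I}(Y_t-q_f(x_t))^2
  \le C\bigl(\Lambda a+(\Lambda+1)\sqrt{L_T}\bigr)\sqrt{L_T+\sum_{t\in I}z_t^2}+4\Lambda b;
\]
\item every interval $I$ satisfying the $(\rho,\gamma)$-smooth weak-learning condition has
\[
  W(I)\le(1+\eps)\rho|I|+C\,N(\eps\gamma)+CL_T/\eps.
\]
\end{enumerate}
It also satisfies $D([T])\le C(a+1)\sqrt T+4b$.
\end{theorem}

\paragraph{Proof idea.}
At level $k$, restart an oracle whenever the mass has grown by $2^k$. Multiaccuracy is two-sided, so its bounds can be subtracted as well as added. An interval is thus controlled by at most four block prefixes from a single level, and no sum over dyadic scales is needed. For (iii), a forecaster that is accurate on $I$ has a \emph{constant} edge under any much heavier weighting, and a constant edge is detected within mass $O(\log T)$. Appendix~\ref{app:all} gives the full proof.

\medskip
The additive logarithm in (iii) is needed even if the span guarantee is required only on the full horizon, and only against $f=0$.

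\begin{proposition}[Separation]
\label{prop:span-lower}
Suppose $h(x)=1$ for some $h\in\calH$ and $x\in\mathcal X$, and let $M>0$ and $R\ge1$. Suppose a deterministic forecaster always has $\sum_{t\le T}z_t^2\le T/4+R$, and has mass at most $M$ on every interval that satisfies the $(\rho,1)$-smooth weak-learning condition for all $\rho$. Then $M\ge\frac14\log_2(T/R)-\frac32$.
\end{proposition}

\begin{proof}
Let $n=\lceil4M\rceil$. The claim is immediate if $n>T$. Otherwise, show $x$ in every round and draw fair outcomes, so that
\[
  \E\sum_tz_t^2=\frac T4+\E\sum_t(p_t-1/2)^2.
\]
Each of $\lfloor T/n\rfloor$ disjoint blocks of length $n$ has all outcomes equal to $1$ with probability $2^{-n}$. Such a block satisfies the condition for all $\rho$, so its forecasts obey $\sum(p_t-1/2)\ge n/2-M\ge n/4$. By Cauchy--Schwarz, $\sum(p_t-1/2)^2\ge n/16$ on that block. Hence $R\ge2^{-n}T/32$, and the claim follows from $n\le4M+1$.
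\end{proof}

\section{Related work}
\label{sec:related}

\paragraph{Local hard-core witnesses and multiaccuracy.}
The closest work is \citet{NR26}. We take from it the oracle model, the root rule, and the reading of mistake weights as local witnesses. Its Corollary~5.3 is the $O(\log^2T/\gamma^2)$ bound discussed above. For finite classes, one can treat every pair of an interval and a hypothesis as a conditioning event and apply \citet{NRRX23}, which gives error of order $\sqrt{|I|\log(|\calH|T)}$. \citet{KGJ26} study multi-objective guarantees, including multiaccuracy, on windows of a chosen width. Upper bounds with a single logarithm were thus available for finite classes. To our knowledge, the lower bound, the trade-off with global error, and its leading constant are new.

\paragraph{Strong adaptivity.}
Regret on every interval is studied by \citet{DGS15}, \citet{JOWW17}, and \citet{Cut20}. Tension between short-run and long-run regret appears in \citet{KP11} and \citet{AKCV16}, and \citet{Agg26} derives an interval lower bound from a full-horizon regret requirement. Proposition~\ref{prop:span-lower} is an elementary argument of this kind. Such arguments do not yield Theorem~\ref{thm:lower}, whose conclusion is false for two constant hypotheses. Discounting in exchange for an exponentially small long-run loss is the idea behind the predictor of \citet{KP11}. Our pool of gamblers is a discounted form of the Shiryaev--Roberts change-detection statistic \citep{Shi63,Rob66}.

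\paragraph{Defensive forecasting and its limits.}
The framework is due to \citet{VTS05}. \citet{Vov07} obtains $O(\sqrt T)$ residual correlations at all times, which is smaller than the law of the iterated logarithm allows for true probabilities. Corollary~\ref{cor:law} measures the corresponding advantage for the Erd\H{o}s--R\'enyi law. \citet{CLNR26} prove multicalibration lower bounds using groups that penalize departures from truthful forecasts. Our contexts play a similar role, although our tests cannot condition on the forecast. Binomial-tail potentials like $\Phi_k$ are familiar from boost-by-majority \citep{Fre95}; here the adversary uses one to choose contexts.

\paragraph{Tracking and hard-core density.}
Horizon-free tracking of experts, at the cost of a constant factor in the loss, goes back to \citet{LW94} and \citet{HW98}. Lemma~\ref{lem:share} is a variant of their results. Hard-core sets originate with \citet{Imp95}, and the factor $1/2$ in Theorem~\ref{thm:free} corresponds to the optimal density of \citet{Hol05}.

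\appendix

\section{Deferred proofs}
\label{app:proofs}

\subsection{The affine bet}
\label{app:bet}

\begin{proof}[Proof of Lemma~\ref{lem:bet}]
Let $x=\lambda gz_t-\kappa_\lambda w_t$. Then $x\le\lambda$, and $|x|\le\lambda(1+\lambda/2)w_t$ because $\kappa_\lambda\le\lambda^2/2$. The function $2(e^x-1-x)/x^2$ is increasing, and its value at $\lambda$ is at most $1+\lambda/2$. Since $(1+\lambda/2)^3\le1+2\lambda$ on $[0,1/2]$,
\[
  e^x\le1+x+\frac{\lambda^2}2\left(1+\frac\lambda2\right)^3z_t^2
  \le1+\lambda gz_t+\kappa_\lambda(2z_t^2-w_t).
\]
Substituting \eqref{eq:identity} completes the proof.
\end{proof}

\subsection{Sharing on mistakes}
\label{app:share}

\begin{proof}[Proof of Lemma~\ref{lem:share}]
Start with weights $\omega_{j,1}=\pi_j=2^{-j-1}$, and predict the weighted average of the forecasts. For a fixed outcome, the mistake weight is affine in the forecast, so $w_t=\sum_j\omega_{j,t}w^{(j)}_t$. Update by
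\[
  \omega_{j,t+1}=\omega_{j,t}\bigl(1+(\eta-\eta^2)w_t-\eta w^{(j)}_t\bigr)+\eta^2w_t\pi_j.
\]
The weights stay positive and sum to one. Forecasters that have always predicted alike have weights proportional to $\pi_j$, so the idle forecasters of Theorem~\ref{thm:free} can be stored as one.

Let $\alpha=\eta-2\eta^2$ and $\alpha'=\eta+\eta^2$. For $w,w'\in[0,1]$,
\[
  \exp(\alpha w-\alpha'w')\le1+(\eta-\eta^2)w-\eta w'.
\]
By convexity it suffices to check the corners of the square. These reduce to $e^\alpha\le1+\eta-\eta^2$, $e^{-\alpha'}\le1-\eta$, and $e^{-3\eta^2}\le1-\eta^2$, all of which hold for $\eta\le1/10$. Convexity also gives $e^{\alpha w}-1\le\eta w$. Unrolling the update across $I$ and telescoping, we obtain
\[
  1\ge\eta^2\pi_je^{-\alpha'W^{(j)}(I)}\sum_{s\in I}w_s\exp\Bigl(\alpha\sum_{t\in I,\,t>s}w_t\Bigr)
  \ge\eta\pi_je^{-\alpha'W^{(j)}(I)}\bigl(e^{\alpha W(I)}-1\bigr).
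\]
Hence $\alpha W(I)\le\alpha'W^{(j)}(I)+\ln(2/(\eta\pi_j))$. Dividing by $\alpha\ge\eta/2$ proves the claim.
\end{proof}

\subsection{All guarantees on every interval}
\label{app:all}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Run the forecaster of Theorem~\ref{thm:free} with parameter $\eps/3$ in the background. Denote its signed forecasts, mistake weights, and masses by $\widetilde\mu_t$, $\widetilde w_t$, and $\widetilde W(I)$.

\emph{Construction.} Let $k^\star=\lceil\log_2T\rceil$. At each level $k\in\{0,\ldots,k^\star\}$, cut time into blocks, ending a block as soon as its mass reaches $2^k$. There are at most $2^{k^\star-k+1}$ blocks at this level, each of mass at most $2^{k+1}$. Set
\[
  \ell_k=\ln(20\cdot4^{k^\star-k}),\qquad\lambda_k=\min\bigl\{1/2,\sqrt{\ell_k/2^k}\bigr\}.
\]
Each block has a fresh oracle copy, which receives $c_t=z_t$, and five gamblers with signals
\[
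  g_t(\mu)\in\{\widehat h_t,\ \mu,\ -\mu,\ \widetilde\mu_t,\ -\widetilde\mu_t\}.
\]
Each gambler starts with wealth $K=4^{k-k^\star}$. In each round of its block, its wealth is multiplied by $\exp(\lambda_kg_t(\mu_t)z_t-\kappa_{\lambda_k}w_t)$. The signed forecast is $\Root(F_t)$, where $F_t(\mu)$ sums $K(\lambda_kg_t(\mu)-\kappa_{\lambda_k}\mu)$ over the current gamblers.

\emph{Block prefixes.} By Lemma~\ref{lem:bet} and \eqref{eq:root}, the total wealth never exceeds the sum of all endowments, which is at most $\sum_k10\cdot2^{k-k^\star}\le20$. It follows that, on any prefix $J$ of a level-$k$ block, each signal satisfies
\[
  \sum_{t\in J}g_t(\mu_t)z_t\le4\sqrt{2^k\ell_k}.
\]
Indeed, if $\lambda_k=\sqrt{\ell_k/2^k}$, the wealth bound and $\kappa_\lambda\le\lambda^2/2$ bound the sum by $\ell_k/\lambda_k+\lambda_k2^k$. Otherwise $2^k<4\ell_k$, and the trivial bound $2^{k+1}$ suffices. The oracle guarantee then gives
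\[
  D(J)\le4\sqrt{2^k\ell_k}+a\sqrt{2^{k+1}}+b.
\]

\emph{Arbitrary intervals.} Let $\overline W=\max\{W(I),1\}$, and choose $k$ with $\overline W\le2^k<2\overline W$. The interval $I$ meets at most three level-$k$ blocks, since otherwise it would contain two complete ones. Its indicator is therefore a signed sum of at most four indicators of block prefixes. With $\ell=\ln(2T/\overline W)\le L_T$, we have $\ell_k\le C\ell$, and so
\begin{equation}
\label{eq:modulus}
  D(I)\le C\sqrt{\overline W(a^2+\ell)}+4b,
  \qquad
  \left|\sum_{t\in I}\mu_tz_t\right|,\ \left|\sum_{t\in I}\widetilde\mu_tz_t\right|\le C\sqrt{\overline W\ell}.
\end{equation}
The first inequality proves (i). It also proves the bound on $D([T])$, because $\overline W\ell\le T$.

For (ii), convexity of the square gives $z_t^2-(Y_t-q_f(x_t))^2\le(f(x_t)-\mu_t)z_t$. The regret on $I$ is thus at most $\Lambda D(I)+|\sum_{t\in I}\mu_tz_t|$. By \eqref{eq:identity} and \eqref{eq:modulus},
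\[
  W(I)\le2\sum_{t\in I}z_t^2+C\sqrt{\overline WL_T},
  \qquad\text{so}\qquad
  \overline W\le4\sum_{t\in I}z_t^2+CL_T.
\]
Substituting this into \eqref{eq:modulus} proves (ii).

For (iii), note that $\widetilde\mu_tz_t=(1-2\widetilde w_t)w_t\ge w_t-2\widetilde w_t$. By \eqref{eq:modulus} and the arithmetic--geometric mean inequality,
\[
  W(I)\le2\widetilde W(I)+\frac\eps3W(I)+\frac{CL_T}\eps.
\]
Theorem~\ref{thm:free} gives $2\widetilde W(I)\le(1+\eps/3)\rho|I|+CN(\eps\gamma)$. Rearranging, and using $(1+\eps/3)/(1-\eps/3)\le1+\eps$, proves (iii).
\end{proof}

\end{document}
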